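\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\C}{\mathbb{C}}
\newcommand{\spec}{\operatorname{spec}}
\newcommand{\real}{\operatorname{Re}}
\newcommand{\ball}{\mathcal{B}}

\title{A Short Proof of the Spectral Characterization\\
of Multiply Accelerated Value Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Akian, Gaubert, Qu and Saadi, which
determines the non-symmetric affine fixed point problems on which accelerated
value iteration of degree $d$ achieves the asymptotic rate $1-\epsilon^{1/d}$.
We express the spectral radius of the iteration in closed form, by means of a
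principal $d$th root. The theorem then reduces to intersecting a circle with a
sector, and all degrees are treated at once. We also obtain the degree $2$
convergence regions of the same authors, with converse statements, and a
description of the accelerable region by a single inequality.
\end{abstract}

\section{Introduction}

Evaluating a policy in a discounted Markov decision process amounts to solving
an affine fixed point problem $x=g+Px$, in which the matrix $P$ is generally not
symmetric. When $P$ has spectral radius $1-\epsilon$, value iteration
$x_{k+1}=g+Px_k$ has the asymptotic rate $1-\epsilon$, which is slow for small
$\epsilon$. One may hope to do better by extrapolating from several past
iterates, as in Nesterov's method~\cite{Nesterov}.

Akian, Gaubert, Qu and Saadi~\cite{AGQS} introduced such a scheme for every
degree $d\geq 2$. Their main theorem \cite[Theorem~4.3]{AGQS} asserts that its
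iteration matrix has spectral radius at most $1-\epsilon^{1/d}$ exactly when
every eigenvalue of $P$ either equals $1-\epsilon$ or belongs to the compact
region delimited by an explicit curve $\Gamma_{\epsilon,d}$.

To our knowledge, the only proof so far is the original one
\cite[Section~4.2]{AGQS}. It keeps track of all $d$ roots of a characteristic
equation. After a M\"obius transformation, this produces an intersection of $d$
half-planes, which is a strip if $d=2$ and a polygon if $d\geq3$. The image of
this set under a map of degree $d$ must then be identified. To do so, one shows,
by the open mapping theorem and a rotational symmetry, that the boundary of the
image is the image of the boundary. One then parametrizes the edges in each of
the two cases, converts the result into the equation of $\Gamma_{\epsilon,d}$,
and checks compactness.

Here we prove the same statement (Theorem~\ref{th:main}) without the polygon and
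without the analysis of its image. The point is that the dominant root can be
named in advance, so the other roots may be discarded. This gives the exact rate
attached to an eigenvalue $\delta\neq0$ of $P$:
\[
R(\delta)=\frac{1-\epsilon^{1/d}}{|1-u|},
\qquad u=\Big(1-\frac{1-\epsilon}{\delta}\Big)^{1/d},
\qquad |\arg u|\leq\frac{\pi}{d}.
\]
This rate equals $1-\epsilon^{1/d}$ when $u$ is on the circle $|1-u|=1$. The
circle meets the sector $|\arg u|\leq \pi/d$ along an arc and at the apex. The
arc yields the curve $\Gamma_{\epsilon,d}$, the apex yields the point
$1-\epsilon$, and connectedness finishes the proof.

Several ingredients come from earlier work. The reduction to a scalar equation
and the identity~\eqref{eq:U} are in~\cite{AGQS}, and our change of variables is
equivalent to the M\"obius factorization found there. We reprove these facts. A
connectedness argument also appears there for $d=2$. Comparing a principal root
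with the circle $|1-u|=1$ is a known device for backward fractional difference
equations. The closest instance we know is due to Wei, Gao, Cheng and Wang
\cite[Theorem~5]{WGCW}, who treat a real coefficient; see also~\cite{CKN} for
stability regions of fractional systems. Recovering a region from the parameters
at which a root has critical modulus is the idea of the classical boundary locus
method~\cite{Lambert}. The description of convergence regions of multistep
iterations through rational images of disks goes back at least to Niethammer and
Varga~\cite{NV}. Our contribution is to combine these ideas into a direct proof.

Other related works address different spectra or different recurrences.
Acceleration of degree $2$ for real spectra is studied in~\cite{IH,GG}. For
symmetric problems, Arjevani, Shalev-Shwartz and Shamir~\cite{ASS} had already
linked the exponent $1/d$ to stationary methods with memory $d$. Cowal, Marshall
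and Pollock~\cite{CMP} accelerate the power method for spectra in a deltoid
region.

Section~\ref{sec:scheme} recalls the scheme. Section~\ref{sec:analysis} states
and proves the theorem, the whole proof being contained in
Section~\ref{sec:proof}. Section~\ref{sec:appl} draws two further consequences
from the formula for the rate.

\section{Accelerated Value Iteration}\label{sec:scheme}

Throughout, $\epsilon\in(0,1)$ and the integer $d\geq2$ are fixed, $P$ is an
arbitrary complex $n\times n$ matrix, and
\[
q:=1-\epsilon^{1/d}.
\]
We write $\spec$ for the spectrum, $\rho$ for the spectral radius, and
$\ball(0,r)$ for the closed disk $\{z\in\C:|z|\leq r\}$.

Given $g\in\C^n$ and real parameters $\alpha_0,\dots,\alpha_{d-2}$, the
accelerated value iteration of degree $d$ of~\cite{AGQS} reads
\begin{align*}
x_{k+1}&=g+Py_k,\\
y_{k+1}&=(1+\alpha_{d-2}+\dots+\alpha_0)x_{k+1}
          -\alpha_{d-2}x_k-\dots-\alpha_0x_{k-d+2}.
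\end{align*}
Suppose that $x_*=g+Px_*$, and put $z_k=y_k-x_*$. Then $x_{k+1}-x_*=Pz_k$. Hence,
past the initialization, each step multiplies the column vector
$(z_k,\dots,z_{k-d+1})$ by
\[
Q:=\begin{pmatrix}
(1+\alpha_{d-2}+\dots+\alpha_0)P&-\alpha_{d-2}P&\cdots&-\alpha_0P\\
I&0&\cdots&0\\
\vdots&\ddots&&\vdots\\
0&\cdots&I&0
\end{pmatrix}.
\]
In particular, $\limsup_{k\to\infty}\|x_k-x_*\|^{1/k}\leq\rho(Q)$ in any norm.

\begin{remark}
The damped scheme of~\cite{AGQS}, with parameter $\beta\in(0,1]$, is obtained by
substituting $(1-\beta)I+\beta P$ for $P$ and $\beta g$ for $g$. It needs no
separate treatment.
\end{remark}

\section{Analysis of the iteration of degree $d$}\label{sec:analysis}

\subsection{Parameters and accelerable region}

From now on, the parameters are those of~\cite{AGQS}:
\begin{equation}\label{eq:alpha}
\alpha_j=\binom dj\frac{(-q)^{d-j}}{1-\epsilon},\qquad j=0,\dots,d-2 .
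\end{equation}
Let $\Gamma_{\epsilon,d}$ be the curve traced by
\begin{equation}\label{eq:gamma}
\gamma(\theta):=\frac{(1-\epsilon)e^{id\theta}}{e^{id\theta}-(e^{i\theta}-1)^d}
=\frac{1-\epsilon}{1-(1-e^{-i\theta})^d},
\qquad |\theta-\pi|\leq\frac{2\pi}{d}.
\end{equation}
It is simple and closed (see Remark~\ref{rk:simple}). We call
$\Sigma_{\epsilon,d}$ the compact set that it delimits, that is, the complement
of the unbounded connected component of $\C\setminus\Gamma_{\epsilon,d}$.

\begin{theorem}[Akian, Gaubert, Qu and Saadi]\label{th:main}
With the parameters~\eqref{eq:alpha},
\[
\spec Q\subset\ball(0,1-\epsilon^{1/d})
\quad\Longleftrightarrow\quad
\spec P\subset\Sigma_{\epsilon,d}\cup\{1-\epsilon\}.
\]
\end{theorem}

\subsection{Proof of Theorem~\ref{th:main}}\label{sec:proof}

For $\lambda,\delta\in\C$, set
\begin{align*}
U(\lambda)&:=(1+\alpha_{d-2}+\dots+\alpha_0)\lambda^{d-1}
            -\alpha_{d-2}\lambda^{d-2}-\dots-\alpha_0,\\
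R(\delta)&:=\max\{|\lambda|:\lambda^d=\delta U(\lambda)\}.
\end{align*}
The function $R$ is continuous on $\C$, because the roots of a monic polynomial
depend continuously on its coefficients. We begin with the usual reduction for
block companion matrices.

\begin{lemma}\label{lem:companion}
We have $\rho(Q)=\max_{\delta\in\spec P}R(\delta)$.
\end{lemma}

\begin{proof}
The last $d-1$ block rows of the equation $Qz=\lambda z$ say that
$z=(\lambda^{d-1}v,\dots,\lambda v,v)$ for some $v\in\C^n$. The first one then
says that $U(\lambda)Pv=\lambda^dv$. Thus $\lambda\in\spec Q$ if and only if
$\lambda^d$ belongs to $\spec(U(\lambda)P)=\{\delta U(\lambda):\delta\in\spec P\}$.
\end{proof}

Next we compute $R$. Every complex number has a $d$th root in the closed sector
\[
S:=\{se^{it}:s\geq0,\ |t|\leq\pi/d\},
\]
and its $d$th roots in $S$ are precisely those of largest real part.

\begin{lemma}\label{lem:rate}
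We have $R(0)=0$. If $\delta\neq0$ and $u\in S$ satisfy
$u^d=1-(1-\epsilon)/\delta$, then
\[
R(\delta)=\frac{q}{|1-u|}.
\]
\end{lemma}

\begin{proof}
The value $R(0)$ is clear. For the formula, we use the identity
\begin{equation}\label{eq:U}
(1-\epsilon)U(\lambda)=\lambda^d-(\lambda-q)^d .
\end{equation}
It holds because both sides have degree at most $d-1$, have the same
coefficients in degrees $0,\dots,d-2$ by~\eqref{eq:alpha}, and equal
$1-\epsilon$ at $\lambda=1$.

Let $\delta\neq0$. Since $U(0)\neq0$, the solutions of
$\lambda^d=\delta U(\lambda)$ are nonzero. By~\eqref{eq:U}, this equation is
therefore equivalent to
\[
\Big(1-\frac q\lambda\Big)^d=1-\frac{1-\epsilon}{\delta}.
\]
Its solutions are the numbers $q/(1-u)$, where $u$ ranges over the $d$th roots of
the right-hand side; none of these roots equals $1$. They all have the same
modulus, so $|1-u|^2=1-2\real u+|u|^2$ is smallest when $\real u$ is largest,
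that is, when $u\in S$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $O:=\C\setminus(\Sigma_{\epsilon,d}\cup\{1-\epsilon\})$. By
Lemma~\ref{lem:companion}, it suffices to show that $\{R>q\}=O$.

\emph{Step 1: the level set.} By Lemma~\ref{lem:rate}, $R(\delta)=q$ if and only
if $\delta=(1-\epsilon)/(1-u^d)$ for some $u\in S$ on the circle $|1-u|=1$. The
denominator cannot vanish, since the only $d$th root of unity in $S$ is the
center of this circle. The points of the circle are
\begin{equation}\label{eq:circle}
u=1-e^{-i\theta}=2\sin(\theta/2)\,e^{i(\pi-\theta)/2},
\qquad 0\leq\theta\leq2\pi,
\end{equation}
and such a point lies in $S$ exactly when $|\theta-\pi|\leq2\pi/d$ or $u=0$.
Comparing with~\eqref{eq:gamma}, we get
\[
\{R=q\}=\Gamma_{\epsilon,d}\cup\{1-\epsilon\}.
\]

\emph{Step 2: connectedness.} Recall that a connected open subset of $\C$ stays
connected when finitely many points are removed. The set $O$ is the unbounded
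component of $\C\setminus\Gamma_{\epsilon,d}$ with at most one point removed, so
it is connected and unbounded. By Step~1, $R$ never equals $q$ on $O$. Moreover,
$R(\delta)\to\infty$ as $|\delta|\to\infty$, since then $u\to1$ in
Lemma~\ref{lem:rate}. Hence $R>q$ on $O$, by continuity. Conversely, the
definition of $R$ gives
\[
\{R>q\}=\{\lambda^d/U(\lambda):|\lambda|>q,\ U(\lambda)\neq0\}.
\]
This set is a continuous image of a connected set, so it is connected. It is
unbounded and avoids $\Gamma_{\epsilon,d}\cup\{1-\epsilon\}$, so it is contained
in $O$.
\end{proof}

\begin{remark}\label{rk:simple}
The proof does not use the fact that $\Gamma_{\epsilon,d}$ is a simple closed
curve, but this fact can be read from~\eqref{eq:circle}. Indeed,
\[
1-\frac{1-\epsilon}{\gamma(\theta)}
=\big(2\sin(\theta/2)\big)^d\,e^{id(\pi-\theta)/2}.
\]
As $\theta$ runs through $[\pi-2\pi/d,\pi+2\pi/d]$, the angle $d(\pi-\theta)/2$
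decreases from $\pi$ to $-\pi$. The modulus is positive inside the interval and
takes the same value at both ends. So the two endpoints, and no other two
parameters, have the same image under $\gamma$. In particular, the half-open
parameter interval used in~\cite{AGQS} gives the same curve.
\end{remark}

\section{Applications of the rate formula}\label{sec:appl}

\subsection{The case of degree $2$}

When $d=2$, formula~\eqref{eq:alpha} gives Nesterov's parameter
$\alpha_0=(1-\sqrt\epsilon)/(1+\sqrt\epsilon)$. For $r\geq1$, let
$\Sigma_\epsilon(r)$ be the compact set delimited by the curve
\[
\Gamma_\epsilon(r):=\Big\{\frac{(1-\epsilon)r^2e^{2i\theta}}{2re^{i\theta}-1}:
0<\theta\leq2\pi\Big\}.
\]
The ``if'' part of the next statement is \cite[Theorem~3.3]{AGQS} for $r=1$, and
\cite[Theorem~3.4]{AGQS} in general.

\begin{corollary}
Let $d=2$ and $r\geq1$. Then $\spec Q\subset\ball(0,r(1-\sqrt\epsilon))$ if and
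only if $\spec P\subset\Sigma_\epsilon(r)$.
\end{corollary}

\begin{proof}
The sector $S$ is now the closed right half-plane. It contains the whole circle
$|1-u|=1/r$, whose points are $u=1-e^{-i\theta}/r$. The map
$u\mapsto(1-\epsilon)/(1-u^2)$ sends this circle onto $\Gamma_\epsilon(r)$. It is
injective there, since no two distinct points of the circle sum to zero, so
$\Gamma_\epsilon(r)$ is a simple closed curve. Lemma~\ref{lem:rate} gives
$\{R=rq\}=\Gamma_\epsilon(r)$. Step~2 above, with $rq$ in place of $q$ and
$O=\C\setminus\Sigma_\epsilon(r)$, yields $\{R>rq\}=O$. We conclude by
Lemma~\ref{lem:companion}.
\end{proof}

\subsection{An explicit test for acceleration}

We return to an arbitrary degree. Call $\delta$ \emph{accelerable} if it belongs
to $\Sigma_{\epsilon,d}\cup\{1-\epsilon\}$, which we have identified with
$\{R\leq q\}$. The numbers $0$ and $1-\epsilon$ are accelerable. For the others,
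one inequality decides the question.

\begin{corollary}\label{cor:test}
Let $\delta\in\C\setminus\{0,1-\epsilon\}$ and $w=1-(1-\epsilon)/\delta$, with
$\arg w\in(-\pi,\pi]$. Then $\delta$ is accelerable if and only if
\begin{equation}\label{eq:test}
|w|\geq\Big(2\cos\frac{\arg w}{d}\Big)^d .
\end{equation}
In particular, the set of accelerable real numbers is
\[
\Big[-\frac{1-\epsilon}{2^d-1},\ \frac{1-\epsilon}{1+(2\cos(\pi/d))^d}\Big]
\cup\{1-\epsilon\}.
\]
\end{corollary}

\begin{proof}
Apply Lemma~\ref{lem:rate} with $u=se^{it}$, where $s=|w|^{1/d}>0$ and
$t=(\arg w)/d$. Since $|1-u|^2-1=s(s-2\cos t)$, we have $R(\delta)\leq q$ if and
only if $s\geq2\cos t$. This is~\eqref{eq:test}, because $\cos t\geq0$.

If $\delta<0$, then $w>0$, and~\eqref{eq:test} reads
$1+(1-\epsilon)/|\delta|\geq2^d$. If $0<\delta<1-\epsilon$, then $w<0$, and it
reads $(1-\epsilon)/\delta-1\geq(2\cos(\pi/d))^d$. If $\delta>1-\epsilon$, then
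$0<w<1$, and it fails.
\end{proof}

\begin{remark}
In the variable $w$, conditions of the form~\eqref{eq:test} are familiar from the
stability theory of backward fractional differences. In particular, the two real
thresholds $2^d$ and $(2\cos(\pi/d))^d$ are those of \cite[Theorem~5]{WGCW}, with
$d$ in place of the fractional order.
\end{remark}

\section{Conclusion}

We have derived the spectral characterization of multiply accelerated value
iteration from a closed formula for its rate. In this derivation, the boundary
curve, its parameter interval and the additional point $1-\epsilon$ all come from
one intersection of a circle with a sector. The argument is specific to affine
operators. It does not address the question, raised in~\cite{AGQS}, of the
convergence of the scheme when it is applied directly to the non-linear operator
of a Markov decision process.

\begin{thebibliography}{WGCW18}

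\bibitem[AGQS22]{AGQS}
M.~Akian, S.~Gaubert, Z.~Qu, and O.~Saadi.
Multiply accelerated value iteration for nonsymmetric affine fixed point problems
and application to Markov decision processes.
\emph{SIAM J. Matrix Anal. Appl.}, 43(1):199--232, 2022.
Statement numbers refer to arXiv:2009.10427.

\bibitem[ASSS15]{ASS}
Y.~Arjevani, S.~Shalev-Shwartz, and O.~Shamir.
On lower and upper bounds for smooth and strongly convex optimization problems.
arXiv:1503.06833, 2015.

\bibitem[CKN13]{CKN}
J.~\v{C}erm\'ak, T.~Kisela, and L.~Nechv\'atal.
Stability regions for linear fractional differential systems and their
discretizations.
\emph{Appl. Math. Comput.}, 219:7012--7022, 2013.

\bibitem[CMP25]{CMP}
P.~Cowal, N.~F. Marshall, and S.~Pollock.
Faber polynomials in a deltoid region and power iteration momentum methods.
arXiv:2507.01885, 2025.

\bibitem[GGC23]{GG}
V.~Goyal and J.~Grand-Cl\'ement.
A first-order approach to accelerated value iteration.
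\emph{Oper. Res.}, 71(2):517--535, 2023.

\bibitem[IH19]{IH}
F.~Iutzeler and J.~M. Hendrickx.
A generic online acceleration scheme for optimization algorithms via relaxation
and inertia.
\emph{Optim. Methods Softw.}, 34(2):383--405, 2019.

\bibitem[Lam73]{Lambert}
J.~D. Lambert.
\emph{Computational Methods in Ordinary Differential Equations}.
Wiley, 1973.

\bibitem[Nes83]{Nesterov}
Y.~Nesterov.
A method of solving a convex programming problem with convergence rate
$O(1/k^2)$.
\emph{Soviet Math. Dokl.}, 27:372--376, 1983.

\bibitem[NV83]{NV}
W.~Niethammer and R.~S. Varga.
The analysis of $k$-step iterative methods for linear systems from summability
theory.
\emph{Numer. Math.}, 41:177--206, 1983.

\bibitem[WGCW18]{WGCW}
Y.~Wei, Q.~Gao, S.~Cheng, and Y.~Wang.
Time-domain response of nabla discrete fractional order systems.
arXiv:1812.11370, 2018.

\end{thebibliography}

\end{document}
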